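# Dynamic Intervals Simulate Negation in Stream Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antić (2020) lets the modal operators of stream logic programs range over the support of the current stream instead of a fixed interval, and selects the constructive answer streams by a Fitting operator. We ask what this change does to programs without negation. Our setting is that of finite propositional streams and time windows, with numbers in binary. Over a fixed interval, a negation-free program has at most one answer stream, computable in polynomial time when the modal depth is bounded. With dynamic intervals, the existence of an answer stream is coNEXP-complete, already for one negation-free rule of depth three. The existence of a circularly justified answer stream is $\mathrm P^{\mathrm{NEXP}}$-complete, both for negation-free and for arbitrary programs. Moreover, auxiliary atoms and data allow negation to be removed from every program in polynomial time, preserving both semantics on the original time span. These results follow from an exact description of the pairs of search problems that the two semantics express together.

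## 1. Introduction

Rule-based stream reasoning draws conclusions from time-stamped data by means of logic programs. In the language LARS (Beck et al., 2018), windows select a part of a stream, and the operators $\Box$ and $\Diamond$ quantify over its time points. The meaning of a program is given by answer streams, defined through the FLP reduct (Faber et al., 2011) over an interval chosen in advance.

Antić (2020) proposed two changes. He let $\Box$ and $\Diamond$ range over the *support* of the stream, the smallest interval containing its nonempty time points. He also defined a Fitting operator whose least fixed points are answer streams without circular justifications. We call these answer streams *constructive*, and the others *circular*.

His example of circularity consists of the rules $a\leftarrow\Box b$ and $b\leftarrow\Box a$, and it contains no negation. For such a program one expects a least model and nothing else (van Emden and Kowalski, 1976). However, a dynamic box is true on an empty window and may become false when an atom is derived there. This raises the question of this paper: *how much of negation is contained in the dynamic box?*

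The answer is all of it, provided that we may add auxiliary atoms and data at new time points (Theorem 6.1). We derive this from our Main Theorem 5.6, which treats a program as a description of two nested sets, its answer streams and its constructive answer streams. With numbers in binary, it determines which pairs of sets occur, according to the operators that rule bodies use besides $\wedge$, $@$ and windows.

- With $\Box$ alone, exactly the pairs with the larger set in coNP and the smaller in P occur.
- With $\Box$ and $\vee$, at bounded modal depth, exactly the pairs of coNP sets occur.
- With $\Box$ and $\Diamond$, exactly the pairs of coNEXP sets occur. Adding disjunction or negation gives nothing more.

In particular, answer stream existence is complete for the universal class coNEXP, whereas existence problems in answer set programming are usually complete for existential classes. The reason is that every answer stream has a short description, while a stream refuting its minimality may not. For negation-free programs of depth three, the same problem over a fixed interval is in P under the same encoding. Dynamic intervals thus make a tractable problem provably intractable.

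The closest complexity results are due to Beck et al. (2018). Over an explicitly given timeline, ground LARS is PSPACE-complete, and answer stream existence is $\Sigma_2^p$-complete for bounded window nesting. The constructive semantics is a stream version of those of Pelov et al. (2007), Son and Pontelli (2007) and Shen et al. (2014). Non-monotone aggregates reach the second level of the polynomial hierarchy without negation (Faber et al., 2011), and Alviano and Faber (2013) showed that checking constructive answer sets remains polynomial for generalized atoms with bounded domains. Our constructions inside the polynomial hierarchy adapt their reductions, and all our constructions use the saturation technique of Eiter and Gottlob (1995). Measuring expressiveness by search problems follows Marek and Remmel (2003). Stable and fixed point semantics also exist for DatalogMTL (Wałęga et al., 2023; Pollaci, 2026), where negation is explicit and rules apply at all time points. We know of no earlier complexity or expressiveness results for dynamic intervals.

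Section 2 recalls the definitions and treats fixed intervals. Section 3 analyses rule heads, and Section 4 derives upper bounds. Section 5 proves the main theorem, and Section 6 applies it to negation and circularity.

## 2. Stream Logic Programs

### 2.1. Streams and Formulas

A *stream* $\mathbf I=I_1I_2\ldots$ is a sequence of finite sets of atoms, almost all empty. A time point $x$ is *occupied* if $I_x\neq\emptyset$, and $\operatorname{supp}\mathbf I$ is the smallest interval containing the occupied points. Set operations on streams are pointwise. We write $\{a\}_x$ for the stream holding only $a$ at $x$, and $[\mathbf K,\mathbf I]$ for the set of streams between $\mathbf K$ and $\mathbf I$. The stream $\mathbf I|W$ is obtained by emptying all points outside $W$, and $\mathbf I$ *lives on* $W$ if $\mathbf I=\mathbf I|W$.

Fix a set $B$ of background atoms, among which we count $\top$. The Boolean connectives have their usual meaning, and

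- $\mathbf I,x\models a$ if $a\in I_x\cup B$;
- $\mathbf I,x\models @_u\alpha$ if $\mathbf I,u\models\alpha$;
- $\mathbf I,x\models\boxplus_{[\ell,r]}\alpha$ if $\mathbf I|[x-\ell,x+r],x\models\alpha$, where $\ell,r\in\mathbb N\cup\{\infty\}$;
- $\mathbf I,x\models\Box\alpha$ (resp. $\Diamond\alpha$) if $\mathbf I,x'\models\alpha$ for all (resp. some) $x'\in\operatorname{supp}\mathbf I$.

Antić's grammar asks for $\ell\le r$. Our constructions obey this, and our upper bounds do not need it.

A formula is *normal* if it is built from atoms by $\wedge,\Box,@,\boxplus$. The *depth* of a formula or program is the maximal nesting of $\Box$ and $\Diamond$ in it. For an interval $Z=[s,e]$ we abbreviate
$$\langle Z\rangle\alpha=@_s\boxplus_{[0,e-s]}\alpha,\qquad \langle u\rangle\alpha=\langle[u,u]\rangle\alpha .$$

### 2.2. Answer Streams

A *program* $\mathcal P$ is a finite set of rules
$$\rho:\quad\alpha\leftarrow\beta_1,\ldots,\beta_j,{\sim}\beta_{j+1},\ldots,{\sim}\beta_k .$$
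The head $\mathrm H(\rho)=\alpha$ is normal and satisfiable at the evaluation point. The body $\mathrm B(\rho)$ is the conjunction on the right, with $\sim$ read as $\neg$. For $R\subseteq\mathcal P$, let $\mathrm H(R)$ be the conjunction of the heads in $R$.

An *instance* consists of $\mathcal P$, a data stream $\mathbf D$, the set $B$ and an evaluation point $t$. We write $\mathbf I\models\alpha$ for $\mathbf I,t\models\alpha$. A *model* is a stream $\mathbf I\supseteq\mathbf D$ satisfying $\mathrm B(\rho)\to\mathrm H(\rho)$ for all rules. It is an *answer stream* if no $\mathbf J\subsetneq\mathbf I$ is a model of the *reduct* $\mathcal P^{\mathbf I}=\{\rho\mid\mathbf I\models\mathrm B(\rho)\}$.

The *partial model operator* is defined on normal formulas. For an atom, $\mathrm M_{\mathbf I,x}(a)$ is $\{a\}_x$ if $a\notin B$ and $\emptyset$ otherwise. Further,
$$\begin{aligned}
\mathrm M_{\mathbf I,x}(\alpha\wedge\beta)&=\mathrm M_{\mathbf I,x}(\alpha)\cup\mathrm M_{\mathbf I,x}(\beta),&
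\mathrm M_{\mathbf I,x}(@_u\alpha)&=\mathrm M_{\mathbf I,u}(\alpha),\\
\mathrm M_{\mathbf I,x}(\Box\alpha)&=\textstyle\bigcup_{x'\in\operatorname{supp}\mathbf I}\mathrm M_{\mathbf I,x'}(\alpha),&
\mathrm M_{\mathbf I,x}(\boxplus_{[\ell,r]}\alpha)&=\mathrm M_{\mathbf I|[x-\ell,x+r],x}(\alpha).
\end{aligned}$$
Put $\mathrm M_{\mathbf I}=\mathrm M_{\mathbf I,t}$ and $\mathrm{MM}_{\mathbf I}(\alpha)=\mathrm M_{\mathrm M_{\mathbf I}(\alpha)}(\alpha)$.

For $\mathbf K\subseteq\mathbf I$, write $(\mathbf K,\mathbf I)\models\beta$ if every stream in $[\mathbf K,\mathbf I]$ satisfies $\beta$, and let $\mathcal P^{\mathbf K,\mathbf I}=\{\rho\mid(\mathbf K,\mathbf I)\models\mathrm B(\rho)\}$. The *Fitting operator* is
$$\Phi(\mathbf K,\mathbf I)=\mathbf D\cup\mathrm{MM}_{\mathbf K}\big(\mathrm H(\mathcal P^{\mathbf K,\mathbf I})\big).$$
A model $\mathbf I$ is *constructive* (a $\Phi$-answer stream in Antić's terms) if it is the least fixed point of $\Phi(\,\cdot\,,\mathbf I)$. An answer stream that is not constructive is *circular*.

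For $O\subseteq\{\Box,\Diamond,\vee\}$, let $\mathsf{Pos}(O)$ be the class of programs without $\sim$ whose bodies use only $\wedge,@,\boxplus$ and the operators in $O$. The programs in $\mathsf{Pos}(\Box,\Diamond,\vee)$ are *negation-free*.

**Example 2.1.** Let $f\notin B$ be an atom that is never derived. Then $\langle u\rangle\Box f$ says that $u$ is empty. For empty data, the negation-free program
$$@_1a\leftarrow\langle2\rangle\Box f,\qquad @_2a\leftarrow\langle1\rangle\Box f$$
therefore has both $\{a\}_1$ and $\{a\}_2$ as answer streams.

### 2.3. Encoding and Fixed Intervals

Numbers are written in binary. A stream is given by listing its *blocks*, the maximal intervals on which it is constant and nonempty. The data streams in our lower bounds have polynomially many occupied points, so they could also be listed point by point.

In the *fixed-interval semantics* (Antić, 2020, Section 2.3), a finite interval $T\ni t$ is part of the input. The operators $\Box$ and $\Diamond$ range over $T$, and $@_u\alpha$ is false for $u\notin T$. Answer streams are then defined as above.

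The next lemma is quantifier elimination by test points (cf. Cooper, 1972).

**Lemma 2.2.** *First-order sentences over $\mathbb Z$ of fixed quantifier depth, with atomic formulas $x\le x'+c$, $x\le c$ and $c\le x$, can be evaluated in polynomial time. So can stream formulas of fixed depth, with dynamic or fixed intervals.*

*Proof.* Let $\psi$ be quantifier-free, and write its atomic formulas that depend on $x$ as $x\le s$ or $s\le x$. Then $\exists x\,\psi$ is equivalent to the disjunction of $\psi(0)$ and all $\psi(s+i)$ with $i\in\{-1,0,1\}$. Removing one layer of quantifiers thus increases the size polynomially.

A stream formula of depth $d$ unfolds into such a sentence of polynomial size and quantifier depth at most $3d$. Indeed, membership in the current window is a conjunction of atomic formulas, $a\in I_x$ is a disjunction over blocks, and membership in the support takes two quantifiers. ∎

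**Proposition 2.3.** *For each fixed interval $T$, a negation-free program has at most one answer stream. For programs of fixed depth, it can be computed, or found not to exist, in polynomial time.*

*Proof.* Negation-free formulas are now preserved when the stream grows. Each atom occurrence in a head $\alpha$ is evaluated either at one point or at all points of $T$. Let $\mathbf X_\alpha$ hold the non-background atoms of $\alpha$ at these points. If $\alpha$ is satisfiable, it holds exactly in the streams containing $\mathbf X_\alpha$.

Start with $\mathbf D$, and add $\mathbf X_{\mathrm H(\rho)}$ whenever $\mathrm B(\rho)$ holds. After at most $|\mathcal P|$ additions we obtain a stream $\mathbf L$ contained in every model, and $\mathbf L$ is a model unless there is none. So no other stream is an answer stream. If $\mathbf L$ is a model, all rules used belong to $\mathcal P^{\mathbf L}$, so $\mathbf L$ is an answer stream. Lemma 2.2 gives the time bound. ∎

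From now on, intervals are dynamic.

## 3. Rule Heads

### 3.1. Traces

The operator $\mathrm{MM}$ is meant to produce a model of a head (Antić, 2020, Theorem 3.9). Two applications of $\mathrm M$ do not always suffice for this.

**Example 3.1.** Let $t=1$ and $\alpha=a\wedge\bigwedge_{i=1}^k@_i\boxplus_{[0,1]}\Box@_{i+1}a$. Starting from $\emptyset$, the $j$-th application of $\mathrm M$ yields $\{a\}_1\ldots\{a\}_j$ for $j\le k+1$. Only the last of these streams satisfies $\alpha$.

We therefore derive what we need from the definitions.

A *branch* of a normal formula is an occurrence of an atom $a\notin B$ together with the sequence of operators $\Box,@,\boxplus$ above it. We merge consecutive windows by taking the minima of their bounds. A window is *floating* if it directly follows a box, and its *width* is then $\ell+r$. Every other window is *anchored*: it is centred at a known point, and we identify it with the interval it selects.

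A *trace* of a branch on $\mathbf I$ starts with the point $x=t$ and the interval $W=[1,\infty)$, and reads the operators in order. The operator $@_u$ moves $x$ to $u$. A window intersects $W$ with $[x-\ell,x+r]$. A box moves $x$ to some point of $\operatorname{supp}(\mathbf I|W)$, which must exist. The trace *escapes* if its final point lies outside its final interval.

Unfolding the definitions shows that $\mathrm M_{\mathbf I}(\alpha)$ holds the atom of each branch at the final points of its traces, and that
$$\mathbf I\models\alpha\iff\mathrm M_{\mathbf I}(\alpha)\subseteq\mathbf I\text{ and no trace on }\mathbf I\text{ escapes.}\tag{1}$$
A trace on a substream of $\mathbf I$ is a trace on $\mathbf I$. A branch without boxes has a single trace, independent of $\mathbf I$.

The *parameters* $(U,\lambda)$ of a box are the intersection $U$ of the anchored windows before it and the least width $\lambda$ of a floating window before it. The defaults are $[1,\infty)$ and $\infty$.

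**Lemma 3.2.** *Let $S$ be the set of occupied points of $\mathbf I$, and consider a box with parameters $(U,\lambda)$.*

(a) *Let $p\le q$ be in $S$. The operators before the box have a trace whose final interval contains $p$ and $q$ if and only if $p,q\in U$ and $q-p\le\lambda$.*

(b) *Suppose the box is the last one of its branch and is followed by some $@$, the last being $@_v$. Then all traces end at $v$, and a trace exists if and only if $S\cap U\ne\emptyset$.*

(c) *Suppose the box is the last one and is followed by no $@$. Then no trace escapes, and the final points form the set*
$$\bigcup\{[p,q]\mid p,q\in S\cap U,\ 0\le q-p\le\lambda\}.$$

*Proof.* The condition in (a) is clearly necessary. If it holds, let each earlier box choose $\min(q,p+\ell)$ when it is followed by $\boxplus_{[\ell,r]}$, and $p$ otherwise. Since $\ell+r\ge q-p$, all windows contain $[p,q]$. Hence all these choices are legal.

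By (a), the points available to the last box are those displayed in (c). This gives (b). It also gives (c), since the chosen point lies in the current interval and a further window is centred at it. ∎

**Lemma 3.3.** *For normal $\alpha$ there is a least stream $\mathbf L\supseteq\mathbf K$ with $\mathrm M_{\mathbf L}(\alpha)\subseteq\mathbf L$. This stream, denoted $\operatorname{cl}_\alpha\mathbf K$, is computable in polynomial time. If $\mathbf K\subseteq\mathbf J\models\alpha$, then $\operatorname{cl}_\alpha\mathbf K\subseteq\mathbf J$ and $\operatorname{cl}_\alpha\mathbf K\models\alpha$.*

*Proof.* Let $h$ be the maximum of $t$, the indices of $@$ in $\alpha$, and the occupied points of $\mathbf K$. Cut $[1,h]$ into polynomially many intervals, called cells, so that the following are unions of cells: the blocks of $\mathbf K$, the sets $U\cap[1,h]$ for all boxes, and the singletons of $t$ and of the indices.

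If $\mathbf L$ lives on $[1,h]$ and is constant on cells, the same holds for $\mathrm M_{\mathbf L}(\alpha)$. This follows from Lemma 3.2, as the set in (c) consists of $S\cap U$ and some of the gaps between its consecutive elements. Iterating $\mathbf L\mapsto\mathbf L\cup\mathrm M_{\mathbf L}(\alpha)$ from $\mathbf K$ therefore stops after polynomially many steps, each taking polynomial time. By monotonicity it stops at the least stream required. The last assertion follows from (1). ∎

**Lemma 3.4.** *For normal $\alpha$ of any depth and $\mathbf K\subseteq\mathbf I$, each of $\mathbf I\models\alpha$, $(\mathbf K,\mathbf I)\models\alpha$ and $(\mathbf K,\mathbf I)\models\neg\alpha$ is decidable in polynomial time.*

*Proof.* For the first problem we compute $\mathrm M_{\mathbf I}(\alpha)$ by Lemma 3.2, and it remains to detect escaping traces. Only branches as in Lemma 3.2(b) need attention; let $S$, $U$ and $v$ be as there. A trace escapes if and only if one of its windows misses $v$. If an anchored window does so, we only have to test whether a trace exists.

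Now consider a box with parameters $(U',\lambda')$, followed by $\boxplus_{[\ell,r]}$. This box chooses $x$ in some trace of the whole branch if and only if

- there are $p\le x\le q$ with $p,q\in S\cap U'$ and $q-p\le\lambda'$, and
- unless it is the last box, there is also a point $s\in S\cap U\cap[p,q]\cap[x-\ell,x+r]$.

For necessity, let $p,q$ be the ends of the support seen by this box, and let $s$ be an occupied point seen by the last box. For sufficiency, use Lemma 3.2(a) and let all later boxes choose $s$. By Lemma 2.2 we can thus test whether the box can choose an $x$ with $v\notin[x-\ell,x+r]$.

By (1), $(\mathbf K,\mathbf I)\models\alpha$ fails in exactly two cases. Either a trace on $\mathbf I$ escapes, or there are a branch with atom $a$ and a point $x$ such that $a\notin K_x$ and some trace on $\mathbf I-\{a\}_x$ ends at $x$. Lemma 3.2 expresses the second case with three quantifiers, so Lemma 2.2 applies.

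Finally, by Lemma 3.3, $(\mathbf K,\mathbf I)\models\neg\alpha$ fails if and only if $\operatorname{cl}_\alpha\mathbf K$ is contained in $\mathbf I$ and satisfies $\alpha$. ∎

### 3.2. Closed Streams

For $R\subseteq\mathcal P$ put $\mathbf D^R=\operatorname{cl}_{\mathrm H(R)}\mathbf D$. Given a model $\mathbf I$, call $\mathbf K\in[\mathbf D,\mathbf I]$ *closed in* $\mathbf I$ if $\mathbf K\models\mathrm H(\mathcal P^{\mathbf K,\mathbf I})$.

The next theorem shows that answer streams have short descriptions. It also shows that Example 3.1 does no harm to the constructive semantics.

**Theorem 3.5.** *Let $\mathbf I$ be a model.*

(a) *If $\mathbf I$ is an answer stream, then $\mathbf I=\mathbf D^R$ for $R=\mathcal P^{\mathbf I}$.*

(b) *$\mathbf I$ is constructive if and only if no other stream is closed in $\mathbf I$.*

(c) *Let $\mathbf K_0=\mathbf D$, $R_j=\mathcal P^{\mathbf K_j,\mathbf I}$ and $\mathbf K_{j+1}=\mathbf D^{R_j}$. This sequence reaches the least stream closed in $\mathbf I$ within $|\mathcal P|+1$ steps.*

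*Proof.* (a) Since $\mathbf I\models\mathrm H(R)$, Lemma 3.3 makes $\mathbf D^R$ a model of $R$ contained in $\mathbf I$.

(b) Let $\mathbf K\subseteq\mathbf I$ and $\alpha=\mathrm H(\mathcal P^{\mathbf K,\mathbf I})$. As $\mathbf I\models\alpha$, no trace on $\mathbf K$ escapes. We claim that $\mathrm M_{\mathbf K}(\alpha)\subseteq\mathrm{MM}_{\mathbf K}(\alpha)$. Let $S$ and $S'$ be the occupied points of $\mathbf K$ and of $\mathrm M_{\mathbf K}(\alpha)$. Branches without boxes contribute equally to both sides. If a branch as in Lemma 3.2(b) has a trace on $\mathbf K$, then $v\in S'$, and $v\in U$ because the trace does not escape. So $S'\cap U\neq\emptyset$. For a branch as in Lemma 3.2(c), we have $S\cap U\subseteq S'\cap U$. This proves the claim.

Thus $\mathrm{MM}_{\mathbf K}(\alpha)\subseteq\mathbf K$ implies $\mathrm M_{\mathbf K}(\alpha)\subseteq\mathbf K$, and the converse holds by monotonicity. By (1), the prefixed points of the monotone map $\Phi(\,\cdot\,,\mathbf I)$ on $[\emptyset,\mathbf I]$ are exactly the closed streams. The stream $\mathbf I$ is one of them, and the least fixed point is the least prefixed point.

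(c) By Lemma 3.3 and induction, each $\mathbf K_j$ is contained in every closed stream, and $\mathbf K_{j+1}\models\mathrm H(R_j)$. The streams $\mathbf K_j$ and the sets $R_j$ increase. So $R_j=R_{j+1}$ for some $j\le|\mathcal P|$, and then $\mathbf K_{j+1}$ is closed. ∎

A model of $\mathcal P^{\mathbf I}$ contained in $\mathbf I$ is closed in $\mathbf I$. So (b) recovers Antić's Theorem 4.7, that constructive models are answer streams. It also settles bodies without a box.

**Corollary 3.6.** *A program in $\mathsf{Pos}(\Diamond,\vee)$ has at most one answer stream, and it is constructive.*

*Proof.* Bodies are preserved when the stream grows, so $\mathcal P^{\mathbf K,\mathbf I}=\mathcal P^{\mathbf K}$. The sequence in Theorem 3.5(c) is therefore the same for all models $\mathbf I$, and its limit is a model. Every answer stream equals this limit. ∎

## 4. Checking Answer Streams

**Proposition 4.1.** *Given an instance and a stream $\mathbf I$, the problems "is $\mathbf I$ an answer stream?" and "is $\mathbf I$ constructive?" are*

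(a) *both in coNEXP for arbitrary programs;*

(b) *both in coNP for programs in $\mathsf{Pos}(\Box,\vee)$ of fixed depth;*

(c) *in coNP and in P, respectively, if all body formulas $\beta_i$ are normal, with $\sim$ allowed.*

*Proof.* Formulas can be evaluated in exponential time by recursion, and in polynomial time in cases (b) and (c) by Lemmas 2.2 and 3.4. So we may assume that $\mathbf I$ is a model.

It fails to be an answer stream if and only if $\mathcal P^{\mathbf I}$ has a model $\mathbf J\subsetneq\mathbf I$. By Theorem 3.5, it fails to be constructive if and only if there are

- a set $R$ with $\mathbf D^R\subsetneq\mathbf I$ and $\mathbf D^R\models\mathrm H(R)$, and
- for each $\rho\notin R$, a stream $\mathbf J_\rho\in[\mathbf D^R,\mathbf I]$ falsifying $\mathrm B(\rho)$.

Substreams of $\mathbf I$ have at most exponential size, which proves (a).

For (b) and (c) we shorten these certificates. Let $\beta$ be built from $\wedge,\vee,\Box,@,\boxplus$ and be false in $\mathbf J$ at some point. Then there is a *witness* $\mathbf X\subseteq\mathbf J$ with at most $2|\beta|$ atom occurrences such that $\beta$ is false at that point throughout $[\mathbf X,\mathbf J]$. This follows by induction. For an atom take $\emptyset$. For $\wedge$ take the witness of a false conjunct, and for $\vee$ take the union of the witnesses. For $@$ and $\boxplus$ take the witness for the new point or the restricted stream. For $\Box$ take the witness at a failing point, and add one atom from each end of the support.

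Given a model $\mathbf J$ of $\mathcal P^{\mathbf I}$, let $\mathbf X$ be the union of the witnesses of all $\beta_i$ false in $\mathbf J$. Let $\alpha$ be the conjunction of those heads and normal $\beta_i$ that are true in $\mathbf J$. By Lemma 3.3, the stream $\operatorname{cl}_\alpha(\mathbf D\cup\mathbf X)$ has polynomial size, lies in $[\mathbf D\cup\mathbf X,\mathbf J]$ and satisfies $\alpha$. Heads true in $\mathbf J$ remain true in it, and bodies false in $\mathbf J$ remain false. So it can replace $\mathbf J$.

In case (b), each $\mathbf J_\rho$ can likewise be replaced by the union of $\mathbf D^R$ and a witness. In case (c), constructiveness is decided by computing the sequence of Theorem 3.5(c) with Lemmas 3.3 and 3.4. ∎

## 5. Expressive Power

We now show that soundness and Proposition 4.1 are the only constraints on the two semantics, in the following sense.

**Definition 5.1.** Let $C\subseteq F\subseteq\{0,1\}^*$. A class of programs *realizes* $(F,C)$ if there are two polynomial-time maps as follows. The first sends $(1^n,w)$ to an instance with a program from the class. The second sends a pair of words $(z,w)$ to a stream $\mathbf I_{z,w}$. For each $(1^n,w)$, with $z$ ranging over $\{0,1\}^n$:

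- the streams $\mathbf I_{z,w}$ are distinct;
- the answer streams are exactly the $\mathbf I_{z,w}$ with $zw\in F$;
- the constructive ones are exactly those with $zw\in C$.

### 5.1. Tests

A word $y=zw$ of length $m$ will be stored in the *registers* $r(i,\varepsilon)=2i-1+\varepsilon$, where $1\le i\le m$ and $\varepsilon\in\{0,1\}$. A stream *spells* $y$ if, for all $i$, it holds $\{a\}$ at $r(i,y_i)$ and nothing at $r(i,1-y_i)$. No atom introduced below belongs to $B$.

A formula is *local to* a set $Y$ of time points if it is a conjunction of formulas $@_uc$ and $\langle Z\rangle\varphi$, with $c$ an atom, $u\in Y$ and $Z\subseteq Y$. Its truth value depends only on $\mathbf I|Y$, and not on the evaluation point.

**Definition 5.2.** A *test* for $A\subseteq\{0,1\}^*$ at length $m$ consists of

- an interval $Z$ disjoint from the registers, and streams $\mathbf Z^-\subseteq\mathbf Z^+$ living on $Z$;
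- a normal formula $\mathit{Fill}$ local to $Z$;
- a disjunction $\mathit{Bad}$ of formulas without $\neg,\to,\vee$, each local to the union of $Z$ and the registers.

We call $\mathbf I|Z$ the *content* of $Z$, and require:

(T1) A stream containing $\mathbf Z^-$ satisfies $\mathit{Fill}$ if and only if it contains $\mathbf Z^+$.

(T2) $\mathit{Bad}$ holds whenever the content is $\mathbf Z^-$ or $\mathbf Z^+$.

(T3) For streams spelling $y$, $\mathit{Bad}$ holds for all contents in $[\mathbf Z^-,\mathbf Z^+]$ if and only if $y\in A$.

In the next two lemmas the left end of $Z$ may be prescribed, and the construction takes polynomial time.

**Lemma 5.3.** *Every $A\in\mathrm{coNP}$ has tests of depth one with normal disjuncts, which also satisfy:*

(T4) *For fixed $y$, a disjunct true for some content in $[\mathbf Z^-,\mathbf Z^+]$ is true for $\mathbf Z^+$, and no disjunct is true for all these contents.*

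*Proof.* By the Cook–Levin theorem there is a formula $\psi(y,\xi)$ in disjunctive normal form such that $y\in A$ if and only if $\forall\xi\,\psi(y,\xi)$. By splitting on a fresh variable, we may assume that every term contains a $\xi$-literal. Index the variables $\xi_u$ by the points $u$ of a nonempty interval $Z$.

Let $\mathbf Z^-=\emptyset$, let $\mathbf Z^+$ hold $\{a,b\}$ throughout $Z$, and let $\mathit{Fill}=\bigwedge_{u\in Z}(@_ua\wedge@_ub)$. The disjuncts of $\mathit{Bad}$ are the formulas $\langle u\rangle\Box(a\wedge b)$ for $u\in Z$, and the terms of $\psi$ under the substitution
$$\xi_u\mapsto@_ua,\quad\neg\xi_u\mapsto@_ub,\quad y_i\mapsto@_{r(i,1)}a,\quad\neg y_i\mapsto@_{r(i,0)}a.$$
The formula $\langle u\rangle\Box(a\wedge b)$ fails precisely when $u$ holds exactly one of $a,b$. So the contents falsifying all these formulas are the truth assignments to $\xi$, which gives (T2) and (T3). The translated terms are monotone and false for $\mathbf Z^-$, which completes (T4). ∎

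The formula $\langle u\rangle\Box(a\wedge b)$ plays the part of the aggregate $\mathrm{COUNT}\{a,b\}\ne1$ in Alviano and Faber (2013).

For coNEXP we write a computation into a long gap of the data. The language has no next-time operator with which to check it. We obtain one from the observation that, if neighbouring points share no atom, $\boxplus_{[0,1]}\Box c$ can hold only at the right end of the current window.

**Lemma 5.4.** *Every $A\in\mathrm{coNEXP}$ has tests of depth three in which $\mathbf Z^-$ has two occupied points.*

*Proof.* Take a deterministic one-tape verifier for the complement of $A$. It starts on the first cell of a tape holding $\triangleright y\#$ followed by arbitrary bits, which serve as nondeterministic choices. It never moves left from the first cell, and it halts within $N-2$ steps, where $N=2^{\mathrm{poly}(m)}\ge m+3$. We have $y\notin A$ if and only if some choice of bits avoids rejection.

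Write configurations as rows of $N$ letters from a finite alphabet $\Gamma$, attaching the state to the scanned cell. Let $\triangleright$ denote the first cell together with the initial state, and let halted configurations repeat. The next letter in a cell is a function $\delta$ of the cell and its two neighbours, and a neighbour matters only if the head is about to come from it. Hence $\delta$ remains correct when the rows are concatenated after a dummy letter $\#$.

Let $\Delta\subseteq\Gamma^4$ be the graph of $\delta$, without the tuples whose last entry carries the rejecting state. Then $y\notin A$ if and only if there is a word $\gamma_0\ldots\gamma_{N^2}$ with
$$\gamma_0\ldots\gamma_N\in\#\,{\triangleright}\,y\,\#\,\{0,1\}^*,\qquad(\gamma_x,\gamma_{x+1},\gamma_{x+2},\gamma_{x+N+1})\in\Delta\quad(0\le x<N^2-N).\tag{2}$$

The *letter atoms* are the pairs $c\in\Gamma\times\{0,1\}$, and $\bar c$ denotes the first component. Let $Z=[s,e]$ with $e=s+N^2+1$, and put
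$$\mathbf Z^-=\{(\#,0)\}_s\{\mathit{end}\}_e,\qquad\mathit{Fill}=\langle Z\rangle\Box\textstyle\bigwedge_c c,\qquad \mathsf X_kc=\boxplus_{[0,k]}\Diamond\boxplus_{[0,1]}\Box c .$$
Let $\mathbf Z^+$ add all letter atoms at all points of $Z$. Then (T1) holds. The disjuncts of $\mathit{Bad}$ are:

1. $\langle Z\rangle\Diamond\boxplus_{[0,1]}\Box c$, for every letter atom $c$;
2. $\langle Z\rangle\Diamond(c_1\wedge\mathsf X_1c_2\wedge\mathsf X_2c_3\wedge\mathsf X_{N+1}c_4)$, for $(\bar c_1,\bar c_2,\bar c_3,\bar c_4)\notin\Delta$;
3. $@_{s+k}c$, for $k\in\{0,1,m+2\}$ and $\bar c$ different from the letter $\gamma_k$ prescribed by (2);
4. $@_{r(i,\varepsilon)}a\wedge@_{s+i+1}c$, for $\bar c\ne\varepsilon$;
5. $\langle[s+m+3,s+N]\rangle\Diamond c$, for $\bar c\notin\{0,1\}$.

Disjunct 1 with $c=(\#,0)$ holds for both $\mathbf Z^-$ and $\mathbf Z^+$, as witnessed by the point $s$. This is (T2).

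Let $\mathbf K\in[\mathbf Z^-,\mathbf Z^+]$ falsify all disjuncts of type 1. Then $K_e=\{\mathit{end}\}$, and adjacent points share no letter atom. Moreover, all of $Z$ is occupied. For if $x$ were its first empty point, the window $[x-1,x]$ would have support $\{x-1\}$, and some disjunct of type 1 would hold.

Hence, within any subinterval of $Z$, the formula $\boxplus_{[0,1]}\Box c$ holds only at the right end, and there if and only if $c$ does. For $x\in Z$ we obtain
$$\mathbf K,x\models\mathsf X_kc\iff x+k<e\text{ and }c\in K_{x+k}.\tag{3}$$

Suppose now that $\mathbf K$ falsifies all of $\mathit{Bad}$. For $0\le x\le N^2$ choose some $c\in K_{s+x}$ and put $\gamma_x=\bar c$. Types 3–5 give the first condition in (2). Type 2 and (3) give the second. So $y\notin A$.

Conversely, given a word satisfying (2), let $K_{s+x}=\{(\gamma_x,x\bmod2)\}$ and $K_e=\{\mathit{end}\}$. The alternating second components falsify type 1. So (3) applies, and (2) falsifies the other types. This proves (T3). ∎

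### 5.2. Disjunction

An empty window switches off the box inside it. A diamond can use this to select one of two formulas.

**Lemma 5.5.** *Let the data $\mathbf D\neq\emptyset$ live on an interval $Y$. Suppose that all heads are local to $Y$, and that each body is a disjunction of at most $k$ formulas local to $Y$ without $\neg,\to,\vee$. Suppose also that $\min Y>2^k(|Y|+2)$.*

*Then one can compute in polynomial time a stream $\mathbf E$ living outside $Y$ and a program in $\mathsf{Pos}(\Box,\Diamond)$ whose answer streams for $\mathbf D\cup\mathbf E$ are the streams $\mathbf I\cup\mathbf E$, with $\mathbf I$ an answer stream of the given instance. The same holds for constructive answer streams.*

*Proof.* Let $Y_1=Y$. If $Y_j=[s_j,e_j]$ has $\ell_j$ points, put $Y_{j+1}=[s_j-\ell_j-1,\,e_j+1]$. Then $\ell_{j+1}=2\ell_j+2$, so $Y_k$ consists of positive numbers with polynomially many bits. For $j<k$, let $\mathbf E$ hold a fresh atom $d_j$ at both ends of $Y_{j+1}$.

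Given a body $\varphi_1\vee\ldots\vee\varphi_{k'}$, define $\chi_1=\varphi_1$ and
$$\chi_{j+1}=\langle Y_{j+1}\rangle\Diamond\Big(d_j\ \wedge\ \boxplus_{[0,\infty]}\langle Y_j\rangle\Box\chi_j\ \wedge\ \boxplus_{[\ell_j,\ell_j]}\langle Y_j\rangle\Box\varphi_{j+1}\Big),$$
and replace the body by $\chi_{k'}$.

Evaluate $\chi_{j+1}$ in $\mathbf I\cup\mathbf E$, where $\mathbf I\supseteq\mathbf D$ lives on $Y$. The diamond must choose an end of $Y_{j+1}$. From the left end, the first window contains $Y_j$ and the second misses it. From the right end, the reverse holds. A box whose window misses $Y_j$ is true. A box that sees all of $Y_j$ has a nonempty range, so it is equivalent to the local formula under it. Hence $\chi_{j+1}$ is equivalent to $\chi_j\vee\varphi_{j+1}$, and each new body has the same value in $\mathbf I\cup\mathbf E$ as the old one in $\mathbf I$.

Since heads are local to $Y$, Lemma 3.3 and Theorem 3.5(a) show that the answer streams of both instances agree with their data outside $Y$. Being an answer stream depends only on the values of heads and bodies between the data and the stream in question. By Theorem 3.5(b), so does being constructive. ∎

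### 5.3. The Main Theorem

**Theorem 5.6.** *Let $C\subseteq F\subseteq\{0,1\}^*$, and let numbers be written in binary.*

(a) *Each of the following classes realizes $(F,C)$ if and only if $F,C\in\mathrm{coNEXP}$: all programs, the negation-free programs of depth at most three, and $\mathsf{Pos}(\Box,\Diamond)$.*

(b) *For fixed $d\ge1$, the programs of depth at most $d$ in $\mathsf{Pos}(\Box,\vee)$ realize $(F,C)$ if and only if $F,C\in\mathrm{coNP}$.*

(c) *$\mathsf{Pos}(\Box)$ realizes $(F,C)$ if and only if $F\in\mathrm{coNP}$ and $C\in\mathrm P$. This remains true if $\sim$ is admitted.*

*Proof.* Necessity follows from Proposition 4.1 by taking $n=0$.

For sufficiency, fix $n$ and $w$, and let $m=n+|w|$. Our instances have the data $\{a\}_{r(i,w_{i-n})}$ for $n<i\le m$, and the rules of Example 2.1:
$$@_{r(i,\varepsilon)}a\leftarrow\langle r(i,1-\varepsilon)\rangle\Box f\qquad(i\le n,\ \varepsilon\in\{0,1\}).\tag{4}$$
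On streams containing the data, each head used below is equivalent to containing a fixed stream, its *output*. No output contains $f$, and only the rules (4) write to registers. Three facts follow.

- By Lemma 3.3 and Theorem 3.5(a), an answer stream is the union of the data and the outputs of its reduct.
- In an answer stream, a register is therefore occupied if and only if its partner is empty. So the stream spells some $y=zw$.
- If a model $\mathbf I$ spells $y$, then so does every stream closed in $\mathbf I$, because the empty registers of $\mathbf I$ are empty in all its substreams. This covers the models of $\mathcal P^{\mathbf I}$ contained in $\mathbf I$.

*Construction for (a) and (b).* By Lemma 5.4 or 5.3, take a test for $F$ and a test for $C$, indexed by 1 and 2, on disjoint intervals. Let $g$ be a further time point. Add $\mathbf Z_1^-\cup\mathbf Z_2^-$ to the data, and add the rules
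$$\begin{aligned}
\mathit{Fill}_1&\leftarrow\mathit{Bad}_1,\qquad&@_ga&\leftarrow\langle g\rangle\Box b,\qquad&@_ga&\leftarrow\mathit{Bad}_2,\\
\mathit{Fill}_2&\leftarrow@_ga,&@_gb&\leftarrow\langle g\rangle\Box a.
\end{aligned}$$
The middle pair is Antić's circular program, placed at $g$. Let $\mathbf I_{z,w}$ spell $y=zw$ and otherwise consist of $\mathbf Z_1^+\cup\mathbf Z_2^+\cup\{a,b\}_g$. This stream is a model, and by (T2) its reduct contains all five rules.

Every answer stream has this form. Indeed, the middle pair excludes $\emptyset$, $\{a\}$ and $\{b\}$ at $g$. So $g$ holds $\{a,b\}$, and $Z_2$ has content $\mathbf Z_2^+$. The content of $Z_1$ is $\mathbf Z_1^-$ or $\mathbf Z_1^+$. In both cases $\mathit{Bad}_1$ holds, so the content is $\mathbf Z_1^+$.

The same argument shows that a model of the reduct contained in $\mathbf I_{z,w}$ can differ from $\mathbf I_{z,w}$ only on $Z_1$. If $y\in F$, it satisfies $\mathit{Bad}_1$ by (T3), and so it equals $\mathbf I_{z,w}$. If $y\notin F$, a content falsifying $\mathit{Bad}_1$ gives a smaller model of the reduct. Thus $\mathbf I_{z,w}$ is an answer stream if and only if $y\in F$.

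Let $y\in C$, and let $\mathbf K$ be closed in $\mathbf I_{z,w}$. Since $C\subseteq F$, both $\mathit{Bad}_1$ and $\mathit{Bad}_2$ hold throughout $[\mathbf K,\mathbf I_{z,w}]$. So $\mathbf K$ contains $\mathbf Z_1^+$ and $\{a\}_g$. Then $@_ga$ and $\langle g\rangle\Box a$ also hold throughout, and $\mathbf K=\mathbf I_{z,w}$.

Let $y\notin C$. Obtain $\mathbf K$ from $\mathbf I_{z,w}$ by emptying $g$ and giving $Z_2$ the content $\mathbf Z_2^-$. The body $@_ga$ fails in $\mathbf K$. The bodies of the middle pair fail in $\mathbf K\cup\{a\}_g$ and $\mathbf K\cup\{b\}_g$, respectively. By (T3), $\mathit{Bad}_2$ fails somewhere in $[\mathbf K,\mathbf I_{z,w}]$. All other heads of the reduct hold in $\mathbf K$, so $\mathbf K$ is closed.

By Theorem 3.5(b), $\mathbf I_{z,w}$ is therefore constructive if and only if $y\in C$. This proves (b), and (a) for depth three. For $\mathsf{Pos}(\Box,\Diamond)$, shift the data and all indices of $@$ far enough to the right. As all formulas are local, this merely shifts the answer streams. Now apply Lemma 5.5.

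*Construction for (c).* Take the test for $F$ from Lemma 5.3. Take a polynomial-size circuit of AND and OR gates that decides $y\in C$ from the literals of $y$; constants are gates without inputs. Identify the literals with the registers, and give each gate a time point of its own. Let $o$ be the output gate.

For an AND gate $u$, add the rule with head $@_ua$ whose body lists $@_{u'}a$ for all its inputs $u'$. For an OR gate $u$, add $@_ua\leftarrow@_{u'}a$ for each input $u'$. Finally add
$$\mathit{Fill}\leftarrow@_oa,\qquad\mathit{Fill}\leftarrow\varphi\quad\text{for each disjunct $\varphi$ of }\mathit{Bad}.$$
Let $\mathbf I_{z,w}$ spell $y$, hold $a$ at the true gates, and have content $\mathbf Z^+$. This is a model. Every answer stream has this form, by induction along the circuit and by (T2).

A stream closed in $\mathbf I_{z,w}$ contains the true gates, so it can differ from $\mathbf I_{z,w}$ only on $Z$. If $y\in F$, every content satisfies some disjunct, whose rule lies in the reduct by (T4). So $\mathbf I_{z,w}$ is an answer stream. If $y\notin F$, then $y\notin C$ and $o$ is empty. A content falsifying $\mathit{Bad}$ then gives a smaller model of the reduct.

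If $y\in C$, the rule $\mathit{Fill}\leftarrow@_oa$ forces every closed stream to equal $\mathbf I_{z,w}$. If $y\notin C$, emptying $Z$ gives a smaller closed stream by (T4). ∎

## 6. Negation and Circularity

We can now answer the question from the introduction.

**Theorem 6.1.** *From any instance $(\mathcal P,\mathbf D,B,t)$ one can compute in polynomial time a number $h$, a program $\mathcal P'\in\mathsf{Pos}(\Box,\Diamond)$ with auxiliary atoms, and data $\mathbf D'$ with $\mathbf D'|[1,h]=\mathbf D$, such that the following holds. Restriction to $[1,h]$ is a bijection from the answer streams of $(\mathcal P',\mathbf D',B,t)$ onto those of the given instance. An answer stream is constructive if and only if its restriction is.*

*Proof.* Encode the instance by a word $w$ of length $n\ge|\mathcal P|$. Encode $R\subseteq\mathcal P=\{\rho_1,\rho_2,\ldots\}$ by its characteristic word $z_R$, padded with zeros to length $n$. Let $F$ consist of the words $z_Rw$, over all instances, for which $\mathbf D^R$ is an answer stream with reduct $R$. Let $C$ consist of those for which it is also constructive. Both sets are in coNEXP by Lemma 3.3 and Proposition 4.1. By Theorem 3.5(a), $R\mapsto\mathbf D^R$ is a bijection from $\{R\mid z_Rw\in F\}$ onto the answer streams.

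Let $h$ be the maximum of $t$, the indices of $@$ in $\mathcal P$, and the occupied points of $\mathbf D$. Every $\mathbf D^R$ lives on $[1,h]$. Take the instance in $\mathsf{Pos}(\Box,\Diamond)$ that Theorem 5.6(a) constructs for $(1^n,w)$, with fresh atoms and placed entirely to the right of $h$. Call its program $\mathcal Q$. Add $\mathbf D$ to its data, and add the rules
$$\langle[1,h]\rangle@_t\mathrm H(\rho_i)\leftarrow@_{r(i,1)}a,\tag{5}$$
where $r(i,1)$ is the shifted register. The new heads are satisfiable by Lemma 3.3.

Write streams as $\mathbf L\cup\mathbf I$, with $\mathbf L$ living on $[1,h]$ and $\mathbf I$ to its right. The heads in (5) see only $\mathbf L$. All other heads and all bodies see only $\mathbf I$.

Let $\mathbf L\cup\mathbf I$ be a model. If $\mathbf J\subsetneq\mathbf I$ is a model of $\mathcal Q^{\mathbf I}$ (resp. closed in $\mathbf I$), then $\mathbf L\cup\mathbf J$ is a model of the whole reduct (resp. closed in $\mathbf L\cup\mathbf I$). So if $\mathbf L\cup\mathbf I$ is an answer stream (resp. constructive), then $\mathbf I=\mathbf I_{z_R,w}$ with $z_Rw\in F$ (resp. $C$). In this case $\mathbf L\models\mathrm H(R)$, so $\mathbf D^R\cup\mathbf I$ is a model contained in $\mathbf L\cup\mathbf I$. Hence $\mathbf L=\mathbf D^R$.

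Conversely, let $z_Rw\in F$ (resp. $C$) and $\mathbf I=\mathbf I_{z_R,w}$. Then $\mathbf D^R\cup\mathbf I$ is a model. Suppose that a substream $\mathbf L\cup\mathbf J$ is a model of its reduct (resp. closed in it). The rules of $\mathcal Q$ force $\mathbf J=\mathbf I$. The rules (5) then force $\mathbf L\models\mathrm H(R)$, so $\mathbf L=\mathbf D^R$. ∎

For the last result we use the theorem of Hemachandra (1989) that $\mathrm{NP}^{\mathrm{NE}}=\mathrm P^{\mathrm{NE}}$. By padding, it says that $\mathrm{NP}^{\mathrm{NEXP}}=\mathrm P^{\mathrm{NEXP}}$.

**Theorem 6.2.** *With numbers in binary, deciding whether an instance has an answer stream of the indicated kind is complete for the following classes under polynomial-time many-one reductions.*

| Programs | any | constructive | circular |
|---|---|---|---|
| $\mathsf{Pos}(\Box)$, with or without $\sim$ | $\Sigma_2^p$ | NP | $\Sigma_2^p$ |
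| $\mathsf{Pos}(\Box,\vee)$, depth at most a fixed $d\ge1$ | $\Sigma_2^p$ | $\Sigma_2^p$ | $\Sigma_2^p$ |
| each class in Theorem 5.6(a) | coNEXP | coNEXP | $\mathrm P^{\mathrm{NEXP}}$ |

*Both coNEXP lower bounds hold for programs consisting of one negation-free rule of depth three.*

*Proof.* By Theorem 3.5(a) it suffices to guess $R$, compute $\mathbf D^R$ and apply Proposition 4.1. This gives the upper bounds in the first two rows, and the bound $\mathrm{NP}^{\mathrm{NEXP}}=\mathrm P^{\mathrm{NEXP}}$ for circularity. To certify that no answer stream, or no constructive one, exists, guess a refutation for each of the $2^{|\mathcal P|}$ streams $\mathbf D^R$. This takes exponential time in total, so the existence problems are in coNEXP.

For hardness, let $p$ denote a suitable increasing polynomial and let $z$ range over words of length $p(|w|)$. The length of $zw$ then determines its two parts.

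A language in $\Sigma_2^p$ has the form $\{w\mid\exists z\ zw\in A\}$ with $A\in\mathrm{coNP}$. Realizing $(A,\emptyset)$ gives the first and third columns of the first two rows. Realizing $(A,A)$ gives the middle column, where for NP we take $A\in\mathrm P$.

For $A\in\mathrm{coNEXP}$, take the test of Lemma 5.4 and the single rule $\mathit{Fill}\leftarrow\mathit{Bad}$. Let $\mathbf D$ spell $w$ and have content $\mathbf Z^-$. The only candidates are $\mathbf D$, which is not a model, and $\mathbf D\cup\mathbf Z^+$. By (T2) and (T3), the latter is an answer stream if and only if $w\in A$, and it is then constructive.

Finally, consider a polynomial-time machine making exactly $p(|w|)$ queries to an oracle $Q\in\mathrm{NEXP}$. Run it on $w$ with $z$ as the sequence of answers. Let $zw\in F$ if this run accepts and every query answered "no" lies outside $Q$. Let $zw\in C$ if, in addition, some query answered "yes" lies outside $Q$. Both sets are in coNEXP. Moreover, $zw\in F-C$ if and only if all answers are correct and the machine accepts. So the instance realizing $(F,C)$ for $(1^{p(|w|)},w)$ has a circular answer stream if and only if $w$ is accepted. ∎

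The lower bounds in the first two rows use only polynomially large numbers, so they also hold in unary. The last row needs binary numbers. But Proposition 2.3 uses the same encoding, and $\mathrm P\ne\mathrm{coNEXP}$ by the time hierarchy theorem. For negation-free programs of depth three, the gap between fixed and dynamic intervals is therefore unconditional.

## 7. Conclusion

A box ranging over the support of a stream can detect that a time point is empty. Together with a diamond and auxiliary data, this suffices to replace negation in every stream logic program, under both of Antić's semantics at once. Forbidding negation is thus no route to efficient evaluation. Restricting bodies to normal formulas does help: constructive answer streams can then be checked in polynomial time, even with negation as failure, nested windows and binary time stamps.

Two cases remain open. We have not determined the power of $\mathsf{Pos}(\Box,\vee)$ at unbounded depth. Our analysis of heads also uses that windows are time intervals around the current point, so it does not cover the tuple-based windows of LARS.
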